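# Multiple Stopping under Uncertainty in Drift and Jump Intensity: Two Models Are Necessary and Sufficient for Exact Dual Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how far the genuine (biased high) dual bounds of Krätschmer, Ladkau, Laeven, Schoenmakers and Stadje for ambiguity averse optimal stopping extend to several exercise rights. We consider finitely many exercise dates, bounded adapted rewards, and a time-independent convex penalty with bounded domain. For simple rewards, their bound is the mean of a pathwise maximum under one probabilistic model. First, we show that, whenever there is ambiguity, bounds of this form that are valid for all rewards cannot be tight on some problem with two rights. Second, we prove that two models and a threshold rule give an almost surely exact bound for any number of rights. Third, for rewards in $[0,1]$, we determine the largest gap left by one model, if the noise is Brownian or a single Poisson process. For unpenalized drifts in a ball of radius $\delta$ and horizon $T$, it equals $\delta\sqrt{T/(8\pi)}$. Finally, if $n$ rights are combined with one right on a second reward stream, then on long horizons at least $n$ models can be necessary.

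**Keywords:** Multiple stopping; Model uncertainty; Convex risk measures; Duality gap; Information relaxation; Martingale variation.

**AMS Subject Classification:** 60G40, 49L20, 91B06.

# 1 Introduction

Many contracts can be exercised more than once. Swing options in energy markets and flexible interest rate caps are standard examples. When such a contract is valued by simulation, upper bounds are usually obtained from martingale duality. This approach is due to Rogers [18] and Haugh and Kogan [8] for a single right. It was extended to several rights by Meinshausen and Hambly [14] and Schoenmakers [20], and to general dynamic programs by Rogers [19] and Brown, Smith and Sun [4].

An ambiguity averse decision-maker evaluates a reward by its smallest penalized expectation over a family of models. For time-consistent evaluations of this type in a jump-diffusion setting, Krätschmer et al. [9] turn the dual representation of Krätschmer and Schoenmakers [10] into a simulation method for single stopping. For simple rewards, its last step fixes one approximately worst-case model and averages a pathwise maximum under that model. The estimate is biased high regardless of the quality of the preceding regressions, and it is asymptotically exact. The existence of one model that is unfavorable for all stopping times at once is a minimax property; see Riedel [17] and Bayraktar, Karatzas and Yao [1]. In their conclusion, the authors of [9] propose an extension of the method to multiple stopping.

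Dynamic programming for multiple stopping under non-linear evaluations is well understood (Li [12]; Grigorova, Quenez and Yuan [7]). On the dual side, the closest work is by Laeven et al. [11], who obtain pathwise representations for *subadditive* evaluations, such as suprema of expectations. Their Remark 3.3 expresses doubt that a similar theorem holds without subadditivity, a property that the ambiguity averse evaluations of [9] lack. With $n$ rights, dynamic programming supplies $n$ worst-case models, one for each number of remaining rights. We ask how many of them an exact dual bound needs.

Under the assumptions of Section 2, the answer is two. One model is insufficient as soon as there is any ambiguity and there are two rights (Proposition 4). The same is true of one outer robust evaluation, as in the representation of [9, 10]. Our first main result, Theorem 6, shows that two models suffice for every $n$, and that the resulting estimator has zero variance at the optimum. The proof constructs a price process for one right. A holder with few rights left faces a model under which this price tends to rise. A holder with many rights left faces a model under which it tends to fall.

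Our second main result, Theorem 8, measures the loss from using one model, for a *given* penalty function and horizon. For rewards in $[0,1]$, the gap is at most the value of a control problem for a bounded martingale, whatever the numbers of rights and dates. This bound is sharp for Brownian noise of any dimension and for a single Poisson process. The rewards that show sharpness are path-dependent and use many rights and dates. For multiple priors with drifts in a convex set $C$ and no jumps, the largest gap is

$$\operatorname{diam}(C)\sqrt{T/(32\pi)}.$$

For general drift penalties, it stays bounded in $T$ if and only if the penalty is strongly convex. Finally, Theorem 11 shows that the sufficiency of two models depends on all rights being of the same kind.

Several ingredients are borrowed. Action-dependent likelihood ratios in dual bounds appear in Rogers [19] and Brown and Haugh [3]. Without ambiguity, the marginal value of a right serves as a dual martingale in Bender and Dokuchaev [2]. The one-period step behind Theorem 6 is akin to the one-dimensional case of Doignon's [6] integer Helly theorem. The point here is that the number of models does not multiply across periods. The source of the gap is Raiffa's [16] observation that randomization hedges ambiguity. The constant $1/\sqrt{2\pi}$ comes from the maximal variation of a bounded martingale, due to Mertens and Zamir [15], which we compute by the covariance argument of De Meyer [5].

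Section 2 describes the problem and the class of bounds. Section 3 develops duality with two models. Section 4 determines the gap of a single model and gives examples. Section 5 treats rights of two kinds, and Section 6 concludes. The proofs are in the Appendix.

# 2 Problem Description

## 2.1 Setting and Preferences

Let $(\mathcal F_t)_{t\le T}$ be the augmented filtration generated by a $d$-dimensional Brownian motion $W$ and an independent $k$-dimensional Poisson process $N$. The components of $N$ are independent, with intensities $\lambda_P$. Either $d$ or $k$ may be zero. Put $\Xi_t=(W_t,N_t-\lambda_Pt)$, and write $u=(q,\lambda-\lambda_P)$ for a perturbation of drift and intensity. Throughout, we impose the time-independent version of assumptions (G1) and (G3) of [9]:

**(G)** The penalty $r:\mathbb R^{d+k}\to[0,\infty]$ is convex and lower semi-continuous, with $r(0)=0$. Its domain $C=\{r<\infty\}$ is bounded, and the intensities $\lambda^i$ are bounded away from zero on $C$.

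There is ambiguity if $C\ne\{0\}$. A predictable $C$-valued control $u$ defines a model $Q\sim P$ under which $\Xi^Q=\Xi-\int u\,ds$ is a martingale with the predictable representation property. Let $A^Q_t=\int_0^tr(u_s)\,ds$, and let $\mathcal Q$ be the set of these models for which $A_T^Q\in L^2(P)$. A payoff $\xi\in L^2(P)$ is evaluated by

$$U_t(\xi)=\operatorname*{ess\,inf}_{Q\in\mathcal Q}\mathbb E_Q\big[\xi+A^Q_T-A^Q_t\,\big|\,\mathcal F_t\big].$$

The associated driver is $g(z)=\inf_u\{z\cdot u+r(u)\}$.

Fix exercise dates $0=t_0<\dots<t_L=T$. We write $\mathbb E^Q_j=\mathbb E_Q[\,\cdot\,|\mathcal F_{t_j}]$ and $\Delta A^Q_j=A^Q_{t_j}-A^Q_{t_{j-1}}$. The likelihood ratio of $Q$ to $P$ over $(t_{j-1},t_j]$ is denoted by $D^Q_j$. We use the following facts from [9, Section 2.2, Theorem 9 and Lemma 20].

- **(U1)** $U$ is monotone, concave and recursive, $U_t(0)=0$, and $U_t(\xi+\eta)=U_t(\xi)+\eta$ for $\mathcal F_t$-measurable $\eta$.
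- **(U2)** For $\xi\in L^2(\mathcal F_{t_j})$, we have $U_{t_{j-1}}(\xi)=\mathbb E^Q_{j-1}[\xi+\Delta A^Q_j]$ for some $Q\in\mathcal Q$.
- **(U3)** For bounded predictable $z$, the process $M^z=\int z\,d\Xi-\int g(z)\,ds$ satisfies $U_0(M^z_T)=0$.

The minimizing control in [9] satisfies $r(u)=g(Z)-Z\cdot u$ for a square-integrable $Z$. Hence, the integrability condition in the definition of $\mathcal Q$ does not affect $U$.

By (G), the densities of the models with respect to one another have uniformly bounded second moments. Therefore,

$$\|\xi\|_*:=\sup_{Q'\in\mathcal Q}\mathbb E_{Q'}|\xi|\le c\,\|\xi\|_{L^2(Q)}\quad\text{for every }Q\in\mathcal Q. \tag{2.1}$$

Moreover, $U_0$ is 1-Lipschitz in the norm $\|\cdot\|_*$.

## 2.2 Rewards and Genuine Upper Bounds

A *reward* is a bounded, non-negative sequence $H=(H_0,\dots,H_L)$ adapted to $(\mathcal F_{t_j})$. We do not impose a Markov structure. The decision-maker has $1\le n\le L+1$ rights and may use at most one per date. Since rewards are non-negative, we may require that all rights are used.

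Let $\mathcal A$ be the set of patterns $a\in\{0,1\}^{L+1}$ with $n$ ones. A *strategy* is an adapted $\mathcal A$-valued sequence. We denote by $\tau(a)$ the date of its last exercise, and by $x_j=n-\sum_{i<j}a_i$ the number of rights available at $t_j$. The value of the problem is

$$V^*(H)=\sup_{a\text{ strategy}}U_0(a\cdot H).$$

**Definition 1** *Take models $Q^1,\dots,Q^K\in\mathcal Q$. For $a\in\mathcal A$ and $j\ge1$, take $\mathcal F_{t_{j-1}}$-measurable indices $\iota_j(a)\in\{1,\dots,K\}$ that depend on $a$ only through $a_0,\dots,a_{j-1}$. Put $D_a=\prod_{j=1}^LD_j^{Q^{\iota_j(a)}}$. If $a$ is a strategy, then $D_a$ is the density of a model $Q_a\in\mathcal Q$.*

*Given corrections $\pi_a\in L^1(P)$, $a\in\mathcal A$, we call*

$$\Theta(H)=\max_{a\in\mathcal A}\{D_a\,(a\cdot H)+\pi_a\} \tag{2.2}$$

*a $K$-model bound if*

$$\mathbb E[\pi_a]\ge\mathbb E_{Q_a}\big[A^{Q_a}_{\tau(a)}\big]\quad\text{for every strategy }a. \tag{2.3}$$

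*We write $V^{(K)}(H)$ for the infimum of $\mathbb E[\Theta(H)]$ over all $K$-model bounds.*

Condition (2.3) is the counterpart of dual feasibility in [4]. For every strategy $a$, it gives

$$\mathbb E[\Theta(H)]\ge\mathbb E_{Q_a}\big[a\cdot H+A^{Q_a}_{\tau(a)}\big]\ge U_0(a\cdot H). \tag{2.4}$$

For the second inequality, set the control to zero after $\tau(a)$. Thus, every $K$-model bound is biased high for every reward. For one model, the converse holds as well.

**Proposition 2** *Let $K=1$. If an estimator of the form (2.2) satisfies $\mathbb E[\Theta(H)]\ge V^*(H)$ for all rewards $H$, then (2.3) holds.*

**Remark 3** *For simple rewards and fixed regression coefficients, a summand of the estimator (5.19) in [9] is a one-model bound with $n=1$. The coefficients are fitted to a particular reward, but the bound remains valid for all rewards. Proposition 7 of [9] gives $V^{(1)}=V^*$ for $n=1$.*

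*Proposition 2 also covers bounds $U_0(\max_a\{a\cdot H+\pi_a\})$ with $\pi_a\in L^2(P)$. If such a bound is valid for all rewards, then so is $\mathbb E_Q[\max_a\{a\cdot H+\pi_a\}+A_T^Q]$ for every $Q\in\mathcal Q$. Taking the infimum over $Q$ shows that the bound is at least $V^{(1)}(H)$.*

# 3 Duality with Two Models

We first show that one model is insufficient.

**Proposition 4** *Assume (G) and $C\neq\{0\}$. For every $n\ge2$ and every choice of $n+1$ exercise dates, there is a reward with $V^{(1)}(H)>V^*(H)$.*

Next, we construct the two models. In the following lemma, $p_j$ is the price of one right, and $x\mapsto S_j+xp_j$ is a supporting line of the value function at $t_j$. Superscripts $\pm$ refer to the models $Q^\pm$.

**Lemma 5** *Assume (G), and let $H$ take values in $[0,h]$. There exist models $Q^-,Q^+\in\mathcal Q$, $\mathcal F_{t_{j-1}}$-measurable integers $\ell_j\in\{0,\dots,L\}$, and bounded adapted sequences $S$ and $p$ such that*

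$$0\le p_j\le h,\qquad S_0+np_0=V^*(H),\qquad S_L=(H_L-p_L)^+,$$

*and, for $j=1,\dots,L$,*

$$\mathbb E^-_{j-1}[p_j]\ \ge\ p_{j-1}\ \ge\ \mathbb E^+_{j-1}[p_j], \tag{3.1}$$

$$\mathbb E^\pm_{j-1}\big[S_j+xp_j+\Delta A_j^\pm\big]\le S_{j-1}+xp_{j-1}-(H_{j-1}-p_{j-1})^+. \tag{3.2}$$

*In (3.2), the model $Q^-$ is used for integers $x\le\ell_j$, and $Q^+$ for integers $x>\ell_j$.*

Now take *arbitrary* models $Q^\pm\in\mathcal Q$, $\mathcal F_{t_{j-1}}$-measurable thresholds $\ell_j$, and bounded adapted $S$ and $p$. Let $\iota_j(a)$ select $Q^-$ if $x_j\le\ell_j$ and $Q^+$ otherwise. Put $v=S_0+np_0$, and define

$$R_a=\sum_{j=1}^L\Big(\mathbb E_{j-1}^{\iota_j(a)}\big[S_j+x_jp_j+\Delta A_j^{\iota_j(a)}\big]-S_j-x_jp_j\Big),$$

$$\Theta(H)=v+\max_{a\in\mathcal A}D_a\,\big(a\cdot H+R_a-v\big). \tag{3.3}$$

Our first main result is the following.

**Theorem 6** *Assume (G). Every estimator (3.3) is a two-model bound. With the choices of Lemma 5,*

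$$\Theta(H)=V^*(H)\quad\text{almost surely}.$$

*In particular, $V^{(2)}(H)=V^*(H)$ for every reward and all $n$ and $L$.*

**Remark 7** *The estimator (3.3) uses two likelihood ratios per period and the two scalar sequences $S$ and $p$, whatever the value of $n$. The optimal choices are still derived from the value functions for all numbers of rights. We make no claim about the cost of this backward step.*

# 4 The Duality Gap of a Single Model

## 4.1 The Largest Gap

Fix $r$ and $T$, and define

$$\operatorname{Gap}_T=\sup\big\{V^{(1)}(H)-V^*(H)\big\}.$$

The supremum runs over all finite sets of exercise dates, all $n$, and all rewards with values in $[0,1]$. For $w\in[0,1]$ and $u^\pm\in C$, let

$$J(w,u^-,u^+)=w\,r(u^-)+(1-w)\,r(u^+)-r\big(wu^-+(1-w)u^+\big)\ \ge0.$$

A *splitting* consists of:

- the controls $u^\pm$ of two models in $\mathcal Q$, and a predictable $[0,1]$-valued process $w$;
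- a $[0,1]$-valued $Q$-martingale $p=p_0+\int\sigma\,d\Xi^Q$, where $Q\in\mathcal Q$ has the control $u=wu^-+(1-w)u^+$.

For a splitting, put

$$\gamma=\sigma\cdot(u^--u^+),\qquad \rho=w(1-w)\gamma-J(w,u^-,u^+).$$

Let $\Gamma_T$ be the supremum of $\mathbb E_Q\int_0^T\rho_t\,dt$ over all splittings. Our second main result reads as follows.

**Theorem 8** *Assume (G).*

*(a) We have $\operatorname{Gap}_T\le\Gamma_T$.*

*(b) Equality holds if $d=0$ and $k=1$.*

*(c) Equality holds if $k=0$. In this case, put*

$$\kappa(s)=\sup_{w\in[0,1],\ q^\pm\in C}\big\{w(1-w)\,|q^--q^+|\,s-J(w,q^-,q^+)\big\},\qquad s\ge0.$$

*Then*

$$\operatorname{Gap}_T=\sup\ \mathbb E\int_0^T\kappa(s_t)\,dt. \tag{4.1}$$

*The supremum is over all filtered spaces with a one-dimensional Brownian motion $B$, all constants $p_0$, and all predictable $s\ge0$ for which $p_0+\int s\,dB$ stays in $[0,1]$.*

**Corollary 9** *Assume (G).*

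*(a) We have $\operatorname{Gap}_T\le\delta_*\sqrt T/8$, where*

$$\delta_*^2=\sup_{u,u'\in C}\Big\{|q-q'|^2+\sum_{i=1}^k\frac{(\lambda^i-\lambda'^i)^2}{\lambda^i\wedge\lambda'^i}\Big\}.$$

*(b) If $k=0$ and $r=0$ on $C$, then $\operatorname{Gap}_T=\operatorname{diam}(C)\sqrt{T/(32\pi)}$.*

*(c) Let $k=0$ and $C\ne\{0\}$. Let $\alpha\ge0$ be the largest number for which $r(q)-\frac\alpha2|q|^2$ is convex. Then $\operatorname{Gap}_T$ increases to $1/(32\alpha)\in(0,\infty]$ as $T\to\infty$.*

## 4.2 Examples

The following specifications are modeled on Examples 6 of [9]. The first three have no jumps.

**Examples 10**

(1) *Ball scenarios.* If $r=0$ on $C=\{|q|\le\delta\}$, then $\operatorname{Gap}_T=\delta\sqrt{T/(8\pi)}$ in every dimension. For $\delta=T=1$, this is about 20% of the largest reward from one exercise.

(2) *Mean partially known.* Suppose that a single asset has volatility $\sigma_0$, and that its mean return is only known to lie in $[\mu^-,\mu^+]$. Then $\operatorname{Gap}_T=\sigma_0^{-1}(\mu^+-\mu^-)\sqrt{T/(32\pi)}$.

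(3) *Kullback-Leibler divergence with bounded drift.* If $r(q)=\frac\alpha2|q|^2$ on $C=\{|q|\le\delta\}$, then $\operatorname{Gap}_T$ increases to $1/(32\alpha)$, for every $\delta>0$.

(4) *Intensity in an interval.* Let $d=0$ and $k=1$, and let $\lambda\in[\underline\lambda,\overline\lambda]$ without penalty. Let $\lambda_0$ be the midpoint of the interval, and let $\Pi$ be Poisson with mean $\lambda_0T$. Then

$$\frac{\overline\lambda-\underline\lambda}{4\lambda_0}\,\mathbb E\big[(\Pi-\lambda_0T)^+\big]\le\operatorname{Gap}_T\le\frac{\overline\lambda-\underline\lambda}{8}\sqrt{T/\underline\lambda}.$$

For the lower bound, apply Theorem 8(b) with $w=\frac12$, the two extreme intensities, and $p_T=1_{\{N_T>\lambda_0T\}}$. Then use $\lambda_0\,\mathbb E_Q\int_0^T\sigma\,dt=\mathbb E_Q[p_T(N_T-\lambda_0T)]$. Hence, the gap again grows like $\sqrt T$.

# 5 Rights of Two Kinds

Suppose that the decision-maker has $n$ rights on a reward $H$ and one further right on a second reward $H'$. Patterns are now pairs $(a,a')$, and the total reward is $a\cdot H+a'\cdot H'$. Definition 1 and (2.4) carry over, with the indices $\iota_j$ depending on all past decisions.

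**Theorem 11** *Assume (G) and $C\ne\{0\}$. For every $n\ge2$, there are a horizon, exercise dates and rewards $H,H'$ such that $V^{(n-1)}(H,H')>V^*(H,H')$.*

Thus, no fixed number of models is sufficient for such contracts. The additional right can make the value convex in the number of remaining rights, whereas Lemma 5 rests on concavity.

# 6 Conclusion

Under (G), genuine upper bounds that are based on one model lose their exactness when a second exercise right is added. Two models restore exactness for any number of rights on one reward stream. We have determined the largest gap of a single model for Brownian noise and for one Poisson process. For several Poisson processes, or for jumps and diffusion together, we do not know whether the bound in Theorem 8(a) is sharp.

# A Appendix: Proofs

We start with an auxiliary result.

**Lemma 12** *Let $Q\in\mathcal Q$ have control $u$, and let $\varepsilon>0$. There is a bounded predictable $z$ such that*

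$$\Big\|\int_0^T\big(z\cdot u+r(u)-g(z)\big)\,dt\Big\|_*\le\varepsilon.$$

*The integrand is non-negative.*

**Proof** Non-negativity follows from the definition of $g$. By the Fenchel-Moreau theorem, $r(u)=\sup_z\{g(z)-z\cdot u\}$, and $g$ is continuous. Let $z^1=0,z^2,\dots$ be dense in $\mathbb R^{d+k}$. Let $z_t$ be the first maximizer of $g(z)-z\cdot u_t$ among $z^1,\dots,z^m$. As $m\to\infty$, the integrand decreases to zero and is dominated by $r(u)$. The claim follows from $A^Q_T\in L^2(P)$ and (2.1). ■

**Proof of Proposition 2:** Let $Q$ be the model and $D$ its density. Fix a strategy $a$, put $\tau=\tau(a)$, and let $\xi$ be bounded and $\mathcal F_\tau$-measurable. For large $R$, the sequence $H_j=a_j(R+\xi1_{\{\tau=t_j\}})$ is a reward, and $V^*(H)\ge nR+U_0(\xi)$.

Every pattern $b\neq a$ satisfies $b\cdot a\le n-1$. Hence, $\Theta(H)-nRD$ decreases to $D\xi+\pi_a$ as $R\to\infty$. Monotone convergence yields

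$$\mathbb E[\pi_a]\ge U_0(\xi)-\mathbb E_Q[\xi].$$

By (2.1), this extends to $\xi\in L^2(\mathcal F_\tau)$. Take $\xi=M^z_\tau$ with $z$ from Lemma 12. Then $U_0(\xi)=0$ by (U3), applied to $z1_{[0,\tau]}$. Furthermore,

$$-\mathbb E_Q[\xi]=\mathbb E_Q\int_0^\tau\big(g(z)-z\cdot u\big)\,dt\ge\mathbb E_Q[A_\tau^Q]-\varepsilon.$$

Let $\varepsilon\to0$. ■

**Proof of Proposition 4:** A constant non-zero control gives a model that differs from $P$ on $\mathcal F_{t_1}$. So there is an event $F\in\mathcal F_{t_1}$ with $\underline m:=\inf_QQ(F)<\sup_QQ(F)=:\overline m$. Put $m=(\underline m+\overline m)/2$ and

$$H=R\,\big(m,\ 1_F,\ 2-\tfrac121_F,\ 2,\dots,2\big),\qquad R>0.$$

Every strategy skips exactly one date. Skipping $t_0$ pays $R(2n-2+\frac121_F)$. Skipping $t_1$ pays $R(2n-2+m-\frac121_F)$. This dominates every other strategy with $a_0=1$, because $H_1$ is the smallest of the later rewards.

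Since $U_0(R\xi)/R\to\inf_Q\mathbb E_Q[\xi]$ as $R\to\infty$ for bounded $\xi$, we obtain

$$V^*(H)=R\,(2n-2+\underline m/2)+o(R).$$

For a one-model bound, average (2.4) over the two strategies above. The terms with $1_F$ cancel, so $V^{(1)}(H)\ge R\,(2n-2+m/2)$. This exceeds $V^*(H)$ for large $R$. ■

**Proof of Lemma 5:** For integers $x\ge0$, define $G_L(x)=0$, $Y_j(0)=0$, and

$$Y_j(x)=\max\{G_j(x),\,H_j+G_j(x-1)\}\quad(x\ge1),\qquad G_{j-1}(x)=U_{t_{j-1}}(Y_j(x)).$$

This is the Bellman recursion for at most $x$ exercises, so $Y_0(n)=V^*(H)$; see also [12].

By backward induction, $Y_j$ and $G_j$ are concave in $x$, with increments in $[0,h]$. Indeed, the increments of $Y_j$ arise from those of $G_j$ by inserting $H_j$ in decreasing order. The operator $U_{t_{j-1}}$ preserves both properties by (U1). The same induction shows that $Y_j$ is constant for $x\ge L+1-j$.

For $p\in[0,h]$, put $Y_j^*(p)=\max_{x\ge0}\{Y_j(x)-px\}$, and define $G_j^*$ likewise. The recursion gives

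$$Y_j^*(p)=(H_j-p)^++G_j^*(p).$$

We set $S_j=Y_j^*(p_j)$ and $p_0=Y_0(n)-Y_0(n-1)$. Then $S_0+np_0=V^*(H)$ and $S_L=(H_L-p_L)^+$. The right-hand side of (3.2) equals

$$G_{j-1}^*(p_{j-1})+xp_{j-1},\quad\text{which is at least }G_{j-1}(x)\text{ for }x\ge0. \tag{A.1}$$

Suppose that $p_{j-1}$ has been defined. Put $\mu(x)=Y_j(x+1)-Y_j(x)$ for $x\ge0$, and $\mu(-1)=h$. By concavity,

$$p_j\in[\mu(x),\mu(x-1)]\quad\text{implies}\quad S_j+xp_j=Y_j(x). \tag{A.2}$$

For $x=0,\dots,L$, let $Q^x$ satisfy (U2) for $\xi=Y_j(x)$, and write $\mathbb E^x=\mathbb E^{Q^x}_{j-1}$. Consider the list

$$\mathbb E^0\mu(-1),\ \mathbb E^0\mu(0),\ \mathbb E^1\mu(0),\ \mathbb E^1\mu(1),\ \dots,\ \mathbb E^L\mu(L-1),\ \mathbb E^L\mu(L).$$

It starts at $h$ and ends at $0$. So it has a first pair of neighbors whose left entry is at least $p_{j-1}$ and whose right entry is at most $p_{j-1}$. The position of this pair is $\mathcal F_{t_{j-1}}$-measurable. We define the controls of $Q^\pm$ on $(t_{j-1},t_j]$ according to two cases.

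(i) The pair is $\mathbb E^x\mu(x),\mathbb E^{x+1}\mu(x)$. Set $\ell_j=x$, $p_j=\mu(x)$, $Q^-=Q^x$ and $Q^+=Q^{x+1}$. Then (3.1) holds, and (A.2) applies at both $x$ and $x+1$. The left-hand side of (3.2) at these two points is therefore $G_{j-1}(x)$ and $G_{j-1}(x+1)$, respectively. By (A.1), inequality (3.2) holds at $\ell_j$ and at $\ell_j+1$.

(ii) The pair is $\mathbb E^x\mu(x-1),\mathbb E^x\mu(x)$. Set $\ell_j=x$ and $Q^-=Q^+=Q^x$. Let $p_j$ be a convex combination of $\mu(x-1)$ and $\mu(x)$, with $\mathcal F_{t_{j-1}}$-measurable weights, such that $\mathbb E^xp_j=p_{j-1}$. Then (3.1) holds with equality. By (A.1) and (A.2), inequality (3.2) holds at $\ell_j$. Adding $\mathbb E^xp_j=p_{j-1}$ gives it at $\ell_j+1$.

In both cases, the two sides of (3.2) are affine in $x$. By (3.1), the inequality extends from $\ell_j$ to all smaller integers under $Q^-$, and from $\ell_j+1$ to all larger integers under $Q^+$. Finally, $Q^\pm\in\mathcal Q$, because their controls are pasted from finitely many controls of models in $\mathcal Q$. ■

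**Proof of Theorem 6:** The estimator has the form (2.2), with $\pi_a=v+D_a(R_a-v)$. For a strategy $a$, we have $\mathbb E[D_a]=1$. By the tower property, $\mathbb E_{Q_a}[R_a]=\mathbb E_{Q_a}[A^{Q_a}_T]$. This gives (2.3).

Now make the choices of Lemma 5, and fix $a\in\mathcal A$. Apply (3.2) with $x=x_j=x_{j-1}-a_{j-1}$ and sum over $j$. Since $x_L=a_L$ and $S_L=(H_L-p_L)^+$, the sum telescopes to

$$R_a\le v-\sum_{j=0}^L\big(a_jp_j+(H_j-p_j)^+\big)\le v-a\cdot H.$$

Hence, $\Theta(H)\le v=V^*(H)$. As $\mathbb E[\Theta(H)]\ge V^*(H)$ by (2.4), equality holds almost surely. ■

**Proof of Theorem 8(a):** Apply Lemma 5 with $h=1$. By (3.1), there are $\mathcal F_{t_{j-1}}$-measurable weights $\omega_j\in[0,1]$ with

$$\omega_j\mathbb E^-_{j-1}[p_j]+(1-\omega_j)\mathbb E^+_{j-1}[p_j]=p_{j-1}.$$

Define $Q$ by $D^Q_j=\omega_jD_j^-+(1-\omega_j)D_j^+$. On $(t_{j-1},t_j]$, let $Z^\pm$ be the density processes of $Q^\pm$, restarted from one at $t_{j-1}$, and put

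$$w_t=\frac{\omega_jZ^-_{t-}}{\omega_jZ^-_{t-}+(1-\omega_j)Z^+_{t-}}.$$

The stochastic differential of a density is linear in the product of the density and the control. Hence, $Q$ has the control $u=wu^-+(1-w)u^+$.

The sequence $(p_j)$ is a $Q$-martingale. Extend it to $\mathbb E_Q[p_L|\mathcal F_t]=p_0+\int_0^t\sigma\,d\Xi^Q$. This defines a splitting. For integrable predictable $f$, with integrals taken over $(t_{j-1},t_j]$,

$$\omega_j\mathbb E_{j-1}^-\!\int f\,dt=\mathbb E^Q_{j-1}\!\int wf\,dt,\qquad(1-\omega_j)\mathbb E_{j-1}^+\!\int f\,dt=\mathbb E^Q_{j-1}\!\int(1-w)f\,dt. \tag{A.3}$$

Take (3.2) at $\ell_j$ with weight $\omega_j$ and at $\ell_j+1$ with weight $1-\omega_j$, and add. The terms with the factor $\ell_j$ cancel. Applying (A.3) to the penalties, we get

$$\mathbb E^Q_{j-1}\Big[S_j+\Delta A^Q_j+\int J\,dt\Big]\le S_{j-1}-(H_{j-1}-p_{j-1})^++(1-\omega_j)\,\mathbb E^+_{j-1}[p_{j-1}-p_j].$$

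Under $Q^+$, the process $p$ has the drift $\sigma\cdot(u^+-u)=-w\gamma$. Its local martingale part is a martingale by (2.1) and the Burkholder-Davis-Gundy inequality. By (A.3), the last term therefore equals $\mathbb E^Q_{j-1}\int w(1-w)\gamma\,dt$. Summing over $j$ yields

$$\mathbb E_Q\Big[\sum_{j=0}^L(H_j-p_j)^++A_T^Q\Big]\le S_0+\mathbb E_Q\int_0^T\rho\,dt\le S_0+\Gamma_T.$$

Let $D=dQ/dP$ and $\pi_a=D\big(A_T^Q+\sum_ja_j(p_L-p_j)\big)$. These corrections satisfy (2.3), and

$$\Theta(H)\le D\Big(np_L+\sum_j(H_j-p_j)^++A^Q_T\Big).$$

Hence, $V^{(1)}(H)\le np_0+S_0+\Gamma_T=V^*(H)+\Gamma_T$. ■

For the lower bounds, call a splitting *reduced* if $u^-=u^+$ wherever $\rho\le0$. Every splitting can be reduced by replacing $u^\pm$ with $u$ on $\{\rho\le0\}$. This leaves $Q$ and $p$ unchanged and does not decrease $\rho$. A reduced splitting satisfies $0\le\rho\le\gamma/4\le c|\sigma|$, so that $\int\rho\,dt\in L^2(Q)$.

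**Lemma 13** *Consider a reduced splitting with $p\le1-\eta$ for some $\eta>0$. Let $0<T'<T$ and $\Lambda=\int_0^{T'}\rho\,dt$. Suppose that*

$$\Lambda=\mathbb E_Q[\Lambda]+\int_0^{T'}\vartheta\,dp \tag{A.4}$$

*for a predictable $\vartheta$ with $\mathbb E_Q\int\vartheta^2\,d\langle p\rangle<\infty$. Then $\operatorname{Gap}_T\ge\mathbb E_Q[\Lambda]$.*

**Proof** *Step 1: Approximation.* Fix $\varepsilon>0$. Take $z$ from Lemma 12 for the model $Q$. Let $\tilde M$ be bounded and $\mathcal F_{T'}$-measurable, with $\|\tilde M-M^z_{T'}\|_*\le\varepsilon$. Put

$$\beta^\pm=z\cdot(u^\pm-u)+r(u^\pm)-r(u),$$

so that $w\beta^-+(1-w)\beta^+=J$. Let $\theta=1-w+(\beta^+-\beta^-)/\gamma$ on $\{\rho>0\}$. Elsewhere, $\gamma=\beta^\pm=0$, and we let $\theta=0$. Direct substitution gives

$$\beta^+-\theta w\gamma=-\rho=\beta^-+(\theta-1)(1-w)\gamma. \tag{A.5}$$

There are a grid $0=t_0<\dots<t_m=T'$ and bounded $\mathcal F_{t_j}$-measurable variables $\vartheta_j,\theta_j$ such that, with $\Delta_j=p_{t_{j+1}}-p_{t_j}$,

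$$\Big\|\Lambda-\mathbb E_Q[\Lambda]-\sum_{j<m}\vartheta_j\Delta_j\Big\|_*\le\varepsilon,\qquad\Big\|\sum_{j<m}\int_{t_j}^{t_{j+1}}|\theta_j-\theta_t|\,\gamma_t\,dt\Big\|_*\le\varepsilon. \tag{A.6}$$

The first estimate follows from (A.4), the density of elementary integrands, and (2.1). For the second, note that $|\theta|\gamma\le\gamma+|\beta^+|+|\beta^-|$. Here, $\int\gamma\,dt\in L^2(Q)$ and $\int|\beta^\pm|\,dt\in L^2(P)$. By dominated convergence, we may first truncate $\theta$ and then approximate it by uniformly bounded elementary processes.

*Step 2: The reward.* Put $y_0=m$. For $j<m$, let $y_{j+1}=y_j-b_j$, where $b_j\in[0,1)$ is determined by

$$y_{j+1}+\vartheta_j+\theta_j\in\mathbb Z. \tag{A.7}$$

Then $b_j$ is $\mathcal F_{t_j}$-measurable and $0<y_j\le m$. The variable $\xi=\tilde M-\sum_{j<m}y_{j+1}\Delta_j$ is bounded. Choose an integer $m'\ge1$ with $|\xi|/m'\le\eta/2$. The exercise dates form three consecutive blocks:

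- the dates $t_0,\dots,t_{m-1}$, with rewards $p_{t_j}$;
- $m$ dates starting at $T'$, each with reward $p_{T'}$;
- $m'$ dates ending at $T$, each with reward $1-\eta/2+\xi/m'\in[1-\eta,1]$.

Let $n=m+m'$ and $v=mp_0+m'(1-\eta/2)$.

*Step 3: A lower bound on $V^{(1)}$.* Extend $b$ by $y_m/m$ on the second block and by $1$ on the third. Then $\sum_jb_j=n$, and summation by parts gives $b\cdot H=v+\tilde M$.

We round $b$ by systematic sampling (Madow [13]). For $\nu\in[0,1)$, put

$$a_j^\nu=\Big\lfloor\nu+\sum_{i\le j}b_i\Big\rfloor-\Big\lfloor\nu+\sum_{i<j}b_i\Big\rfloor.$$

Each $a^\nu$ is a strategy with $\tau(a^\nu)=T$, and $\int_0^1a^\nu\,d\nu=b$. Consider any one-model bound, with model $Q'$. Integrating (2.4) over $\nu$ and using (U3), we find

$$\mathbb E[\Theta(H)]\ge v+\mathbb E_{Q'}\big[\tilde M+A_T^{Q'}\big]\ge v+U_0(\tilde M)\ge v-\varepsilon.$$

*Step 4: An upper bound on $V^*$.* Let $a$ be any strategy. For $j<m$, put

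$$e_j=m-\sum_{i\le j}a_i-y_{j+1}-\vartheta_j.$$

The rewards in the third block are at least as large as those in the second. Summation by parts therefore gives

$$a\cdot H\le v+\tilde M+\sum_{j<m}(e_j+\vartheta_j)\Delta_j. \tag{A.8}$$

By (A.7), $e_j-\theta_j$ is an integer. So either $e_j\ge\theta_j$ or $e_j\le\theta_j-1$. On $(t_j,t_{j+1}]$, let $u'=u^+$ in the first case and $u'=u^-$ in the second. Let $u'=0$ after $T'$, and let $Q'\in\mathcal Q$ be the resulting model.

We have $\sigma\cdot(u^+-u)=-w\gamma\le0$ and $\sigma\cdot(u^--u)=(1-w)\gamma\ge0$. In both cases, (A.5) therefore implies

$$z\cdot(u'-u)+r(u')-r(u)+e_j\,\sigma\cdot(u'-u)\le-\rho+|\theta_j-\theta|\gamma.$$

The drift of $M^z+A^{Q'}+\int e\,dp$ under $Q'$ is the left-hand side plus the integrand of Lemma 12. Together with (A.6), this yields

$$\mathbb E_{Q'}\Big[M^z_{T'}+A_T^{Q'}+\sum_{j<m}e_j\Delta_j\Big]\le-\mathbb E_{Q'}[\Lambda]+2\varepsilon.$$

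By (A.6) again, $\mathbb E_{Q'}\big[\sum_j\vartheta_j\Delta_j\big]\le\mathbb E_{Q'}[\Lambda]-\mathbb E_Q[\Lambda]+\varepsilon$. Inserting both estimates in (A.8) gives

$$U_0(a\cdot H)\le\mathbb E_{Q'}\big[a\cdot H+A^{Q'}_T\big]\le v-\mathbb E_Q[\Lambda]+4\varepsilon.$$

Hence, $V^{(1)}(H)-V^*(H)\ge\mathbb E_Q[\Lambda]-5\varepsilon$. ■

**Proof of Theorem 8(b):** Take any splitting, and let $\lambda$ be the intensity under $Q$. For a small constant $c>0$, the process

$$\tilde p_t=c\,2^{-N_t}\exp\Big(\tfrac12\int_0^t\lambda_s\,ds\Big)$$

is a $Q$-martingale in $(0,1]$, with the non-vanishing integrand $-\tilde p_{t-}/2$.

For $\eta\in(0,\frac12)$, replace $p$ by $(1-2\eta)p+\eta\tilde p\le1-\eta$. The zero sets of the new integrands are disjoint for distinct $\eta$. So they are $dt\otimes dQ$-null for all but countably many $\eta$. Fix such an $\eta$ and reduce the splitting.

By predictable representation, $\Lambda=\mathbb E_Q[\Lambda]+\int\zeta\,d\Xi^Q$. Dividing $\zeta$ by the new integrand gives (A.4). Apply Lemma 13, and let $T'\uparrow T$ and $\eta\downarrow0$. This shows that $\operatorname{Gap}_T$ is at least the value of the original splitting. ■

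**Proof of Theorem 8(c):** Let $\Gamma'$ be the right-hand side of (4.1). Every splitting satisfies $\rho\le\kappa(|\sigma|)$ and $dp=|\sigma|\,dB$ for a $Q$-Brownian motion $B$. Hence, $\Gamma_T\le\Gamma'$. By part (a), it remains to prove that $\Gamma'\le\operatorname{Gap}_T$.

Take $(B,s,p_0)$ as in (4.1), and fix $\varepsilon>0$. The function $\kappa$ is non-negative and Lipschitz continuous, with $\kappa(0)=0$. After an affine contraction, which changes the objective by an arbitrarily small amount, the martingale stays in $[2\eta,1-2\eta]$ for some $\eta>0$.

Approximate $s$ in $L^2$ by elementary processes $\hat s$ with finitely many, strictly positive values. Let $\tau$ be the exit time of $p_0+\int\hat s\,dB$ from $(\eta,1-\eta)$. By Doob's inequality, the probability of $\{\tau<T\}$ tends to zero along the approximation. So $\mathbb E\int_0^{T\wedge\tau}\kappa(\hat s)\,dt$ tends to $\mathbb E\int_0^T\kappa(s)\,dt$.

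Fix one such $\hat s$, together with its time grid and its finite set of values. Maximizing $\mathbb E\int_0^{T\wedge\tau}\kappa\,dt$ over adapted controls with this grid and these values is a Markov decision problem with finitely many stages and actions. By backward induction, it has an optimal Borel feedback rule, whose state is the stopped martingale. This rule does at least as well as $\hat s$.

We implement the rule on our own space. For each of the finitely many values $s$, choose $(w,q^-,q^+)$ as follows. If $\kappa(s)>0$, the triple has a positive objective within $\varepsilon$ of $\kappa(s)$. Otherwise, $q^\pm=0$. Choose also a unit vector $e$ with $e\cdot(q^--q^+)=|q^--q^+|$.

Define $p$ successively on the grid intervals by

$$dp=s\,e\cdot\big(dW-(wq^-+(1-w)q^+)\,dt\big),$$

where $s$ is selected by the feedback rule. From the exit time $\tau$ on, keep $p$ and $e$ constant and set $q^\pm=0$. This is a reduced splitting, with $\rho\ge\kappa(s)-\varepsilon$ before $\tau$.

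Under its model $Q$, the process $B=\int e\cdot d\Xi^Q$ is a Brownian motion. Both $p$ and $\rho$ are adapted to the filtration of $B$, and $\tau$ is a stopping time of that filtration. The variable $\Lambda$ is measurable at time $\tau\wedge T'$. Hence,

$$\Lambda=\mathbb E_Q[\Lambda]+\int_0^{\tau\wedge T'}\zeta\,dB,$$

and (A.4) holds with $\vartheta=\zeta/s$ before $\tau$. Apply Lemma 13, let $T'\uparrow T$, and remove the approximations. ■

**Proof of Corollary 9:** (a) By the Cauchy-Schwarz inequality, $\gamma^2\le\delta_*^2\,d\langle p\rangle/dt$. Also, $\rho\le|\gamma|/4$ and $\mathbb E_Q\langle p\rangle_T\le\frac14$. Thus, $\Gamma_T\le\delta_*\sqrt T/8$.

(b) Here, $\kappa(s)=\operatorname{diam}(C)\,s/4$. For every martingale $p$ in (4.1),

$$\mathbb E\int_0^Ts_t\,dt=\mathbb E[p_TB_T]\le\mathbb E[B_T^+]=\sqrt{T/(2\pi)}.$$

Equality holds for $p_T=1_{\{B_T>0\}}$, whose integrand is positive.

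(c) The right-hand side of (4.1) is non-decreasing in $T$. Since $\mathbb E\int s^2\,dt\le\frac14$, it is at most $\frac14\sup_{s>0}\kappa(s)/s^2$. This is also its limit. Indeed, start at $\frac12$ and use a constant $s$ until the martingale leaves $(0,1)$, which takes an expected time of $1/(4s^2)$.

For $\beta>0$, the inequality $\kappa(s)\le s^2/(8\beta)$ holds for all $s$ if and only if

$$J(w,q^-,q^+)\ge2\beta w^2(1-w)^2|q^--q^+|^2\quad\text{for all }w,q^\pm. \tag{A.9}$$

At $w=\frac12$, (A.9) says that $r-\frac\beta2|\cdot|^2$ is midpoint convex. By lower semi-continuity, this function is then convex. Conversely, its convexity gives $J\ge\frac\beta2w(1-w)|q^--q^+|^2$, which implies (A.9). Therefore, $\sup_{s>0}\kappa(s)/s^2=1/(8\alpha)$. ■

**Proof of Theorem 11:** Fix $0<\varepsilon<1/(7n^2)$, and let $L=2n-1$. Choose $t_{n-2}$ so small that, on $\mathcal F_{t_{n-2}}$, the density of every model is within $\varepsilon$ of one in $L^1(P)$. This is possible by (G).

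Choose distinct points $u^1,\dots,u^n\in C$. Let $I$ be the index of the point nearest to the average increment of $\Xi$ per unit of time over $(t_{n-2},t_{n-1}]$. Define $\chi\in\{-1,1\}$ in the same way from the period $(t_{n-1},t_n]$, using two of the points. By Chebyshev's inequality, we can make these two periods so long that each value of $I$, and each value of $\chi$, has conditional probability at least $1-\varepsilon$ under the corresponding constant control.

The rewards are $R>0$ times the following:

| Dates | $H$ | $H'$ |
|---|---|---|
| $t_0,\dots,t_{n-2}$ | $1$ | $0$ |
| $t_{n-1}$ | $0$ | $2n$ |
| $t_n,\dots,t_{2n-2}$ | $1+\chi$ | $2n(1+\chi)$ |
| $t_{2n-1}$ | $3n-\chi(I+n-1)$ | $0$ |

For a strategy, let $x\in\{1,\dots,n\}$ be the number of rights on $H$ left after $t_{n-2}$. Put $e=1$ if the right on $H'$ is used at or before $t_{n-1}$, and $e=-1$ otherwise. The last reward of $H$ is its largest. Hence, the total reward is at most

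$$R\,(5n-1+\Phi),\qquad\Phi=\chi(x-I)+n(1-e\chi). \tag{A.10}$$

Equality holds if the remaining rights on $H$ are used on the last $x$ dates and the right on $H'$ is used at $t_{n-1}$ or $t_n$.

Given any strategy, use the constant controls that favor $I=x$ and $\chi=e$ in the two long periods, and the zero control elsewhere. Then $\Phi=0$ with probability at least $1-2\varepsilon$, and $\Phi\le3n$ always. The penalty is bounded by a constant $c_0$ that does not depend on $R$. Thus,

$$V^*\le R\,(5n-1+6n\varepsilon)+c_0.$$

Now consider an $(n-1)$-model bound. For each $x\in\{1,\dots,n\}$, take the following strategy. It uses $n-x$ rights on the first dates, chooses $e=1$ if $x\ge I$ and $e=-1$ otherwise, and attains equality in (A.10). For this strategy, $\Phi\ge|x-I|$ on every path.

Let $f_x\in[0,n]$ be the conditional expectation of $|x-I|$, given $\mathcal F_{t_{n-2}}$, under the model that the bound selects for this strategy on $(t_{n-2},t_{n-1}]$. There are $n$ strategies and only $n-1$ models. So, on every path, two distinct values $x,x'$ share a model, and then $f_x+f_{x'}\ge|x-x'|\ge1$.

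It follows that $\sum_xf_x\ge1$, so $\mathbb E[f_x]\ge1/n$ for some $x$. By (2.4) and the choice of $t_{n-2}$,

$$V^{(n-1)}\ge R\,(5n-1+1/n-n\varepsilon).$$

Hence, $V^{(n-1)}-V^*\ge R\,(1/n-7n\varepsilon)-c_0$, which is positive for large $R$. ■
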